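# Sharp Terminal Stability of Iterative Exact Discrete Guidance

Claude

*Autonomous unpublished manuscript*

## Abstract

Annealed neural samplers train each stage on the output of the previous one, so early errors are reweighted by all later stages. For *Iterative Exact Discrete Guidance* (IEDG), the existing stability theorem multiplies the square root of the stage-$j$ excess risk $\varepsilon_j$ by $M_j=e^{D_\infty(\pi\Vert\pi_j)}$. It also leaves the frozen-posterior mismatch as an uncontrolled remainder. We show that the correct dependence is $\sqrt{V_j\varepsilon_j}+M_j\varepsilon_j$, where $1/V_j$ is the relative effective sample size (rESS) of the whole remaining tilt. Both terms are necessary for every energy.

We then remove the mismatch remainder and the coverage assumption on the learned laws. This costs one polynomial factor per stage, and a covering-code construction shows that such a cost is unavoidable. For $D$ coordinates, bounded single-site energy differences and $K=o(D/\log D)$ stages, the largest excess risk that guarantees accurate sampling is $\exp\{-D_\infty(\pi\Vert\pi_1)+O(K\log D)\}$. The earlier bound requires twice this exponent even when its remainder vanishes.

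## 1 Introduction

A neural sampler for a discrete Boltzmann law $\pi\propto\pi_{\rm ref}e^{-E}$ has no target data to learn from. Annealed methods pass through intermediate laws $\pi_1,\dots,\pi_K=\pi$ and generate their own training samples along the way. A guarantee for such a method must say how accurately each stage has to be fitted.

IEDG, introduced by Qian et al. (2026), fits each stage by Bregman regression and stores all corrections in one guide. Their main theorem bounds the total-variation error at a stage by a fitting term, a remainder, and a multiple $\Lambda_k$ of the previous error. Two questions remain. First, the multipliers are supremum norms of density ratios, and it is not known whether fitting errors really grow at this rate. Second, the remainder contains the discrepancy between the learned posterior and the posterior of the law it generates. Earlier fitting errors create this discrepancy, but the theorem does not bound it in terms of them.

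We answer both questions by measuring error in ways that Boltzmann reweighting cannot increase.

**Contributions.**

- We replace $\Lambda_k$ by one in a recursion for a look-ahead error (Theorem 1). The coefficient of $\sqrt{\varepsilon_j}$ in the terminal bound falls from $M_j$ to $\sqrt{V_j}\le\sqrt{M_j}$. The stage-local rESS penalty disappears, and the factor $D$ becomes $\sqrt D$.
- We bound the terminal error of the unmodified algorithm using only the excess risks, the simulation errors, and constants fixed before training (Theorem 2).
- We prove lower bounds for both amplification terms and for the geometric factor in Theorem 2 (Theorem 3). They determine the exponent of the required accuracy (Corollary 1).

## 2 Related Work

**Discrete flows and guidance.** IEDG combines the marginal rates of discrete flow models (Campbell et al., 2024) with the guidance identity of Wan et al. (2026a). Wan et al. (2026b) use Girsanov's theorem to bound the KL error of a single discrete flow. Our one-stage proof uses the same tool, together with the posterior calibration inequality of Qian et al. (2026).

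**Iterated tilting and self-training.** Chen et al. (2026) relate the excess loss of one tilting step to a path-space KL divergence. The closest multistage result is Theorem 6.2 of Chemaou et al. (2026), for a related algorithm on masked diffusions. It controls the inherited posterior error, assuming bounded learned values and a bounded $\chi^2$ divergence between the ideal and learned laws at every stage. In our notation its prefactor is at least $\exp(16D\Vert E\Vert_\infty)$, which is $e^{\Omega(D^2)}$ for extensive energies. That prefactor does not grow with $K$. Ours does, and Theorem 3 shows that for IEDG it must when the learned laws are unrestricted. He et al. (2026) treat uniform fitting errors in a contractive fixed-point sampler. Khelifa et al. (2026) study self-training with fresh data in each round.

**Stability of reweighting.** Bayes updates are Lipschitz in total variation and Hellinger distance (Sprungk, 2020), and such bounds can be chained over approximate updates (Wang and Gorodetsky, 2025). Hellinger stability already suggests a square-root gain, but not the coefficient $V_j$ or control of the frozen posterior. We also borrow the telescoping of unnormalized measures (Del Moral, 2004), Lorentz norms and their interpolation property (Lorentz, 1951; Calderón, 1966), and the composition of testing curves used for group privacy (Dong et al., 2022).

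## 3 Preliminaries

### 3.1 The annealing path

Let $\mathcal S$ be a finite alphabet with $|\mathcal S|\ge2$, let $\nu$ be a full-support law on it, and put $\pi_{\rm ref}=\nu^{\otimes D}$ on $\mathcal X=\mathcal S^D$. We write $\rho(f)=\sum\rho f$ and $\mathcal T_w\rho=\rho w/\rho(w)$. The rESS of $w$ under $\rho$ is $\rho(w)^2/\rho(w^2)$. For $0=\alpha_0<\dots<\alpha_K=1$, set
$$w_k=e^{-(\alpha_k-\alpha_{k-1})E},\qquad \pi_0=\pi_{\rm ref},\qquad \pi_k=\mathcal T_{w_k}\pi_{k-1},\qquad \pi=\pi_K .$$
The remaining path is described by
$$M_k=\max_x\frac{\pi(x)}{\pi_k(x)}=e^{D_\infty(\pi\Vert\pi_k)},\qquad V_k=\sum_x\frac{\pi(x)^2}{\pi_k(x)}=e^{D_2(\pi\Vert\pi_k)} .$$
Let $B$ be the largest change of $E$ when one coordinate changes, and put $b=e^{-B}\min_z\nu(z)\le\frac12$. Then $1\le V_k\le M_k\le e^{BD}$.

### 3.2 Discrete flows

Let $\kappa$ be continuously differentiable and nondecreasing, with $\kappa_0=0$, $\kappa_1=1$ and $\kappa_t<1$ for $t<1$. Given $X_1$, each coordinate of $X_t$ is independently copied with probability $\kappa_t$ and otherwise drawn from $\nu$. If $X_1\sim\rho$, the law of $X_t$ is $\mathsf N_t\rho$.

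A *context* is a triple $(t,d,x)$ with $t<1$. We usually suppress it and write
$$p^\rho(z)=\mathbb P_\rho(X_1^d=z\mid X_t=x),\qquad p^{\rm ref}=p^{\pi_{\rm ref}} .$$
Put $a_t=\dot\kappa_t/(1-\kappa_t)$. The chain *driven by* a family $p$ of posteriors starts from $\pi_{\rm ref}$ and changes coordinate $d$ to $z\ne x^d$ at rate $a_tp(z)$. The chain driven by $p^\rho$ has law $\mathsf N_t\rho$ at time $t$ (Campbell et al., 2024).

For $h(z)=\mathbb E_\rho[w(X_1)\mid X_1^d=z,X_t=x]$, Bayes' rule gives the guidance identity (Wan et al., 2026a):
$$p^{\mathcal T_w\rho}=\mathcal T_hp^\rho,\qquad \mathsf N_t\mathcal T_w\rho(x)=\mathsf N_t\rho(x)\,\frac{p^\rho(h)}{\rho(w)}. \tag{3.1}$$

Fix a horizon $T<1$ and a training-time density $\tau$, and define
$$L=\int_0^Ta_t\,dt=\log\frac1{1-\kappa_T},\qquad \Theta=\operatorname*{ess\,sup}_{t\le T}\frac{a_t}{\tau(t)} .$$
We assume $L\ge1$ and $\Theta<\infty$. The latter holds whenever $\tau$ is bounded below on $[0,T]$. The choice $\tau=a_t/L$ on $[0,T]$ gives $\Theta=L$.

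### 3.3 IEDG runs and the existing bound

A *run* consists of positive measurable guides $G_k$ and output laws $\mu_k$, with $G_0\equiv1$ and $\mu_0=\pi_0$. As in Qian et al. (2026), the posteriors $p^{\mu_k}$ are assumed positive. The learned posterior is $\widehat p_k=\mathcal T_{G_k}p^{\rm ref}$, and stage $k$ targets $\widetilde\pi_k=\mathcal T_{w_k}\mu_{k-1}$.

Let $h_k(z)=\mathbb E_{\mu_{k-1}}[w_k(X_1)\mid X_1^d=z,X_t=x]$, and let $\widehat c_k>0$ be the stage normalizer. The IEDG objective has population minimizer and excess risk
$$G_k^\star=\frac{\widehat p_{k-1}}{p^{\rm ref}}\frac{h_k}{\widehat c_k},\qquad \Delta\mathcal L_k=\mathbb E\big[G_k^\star\,\phi(G_k/G_k^\star)\big],\qquad \phi(u)=u-1-\log u . \tag{3.2}$$
Here $t\sim\tau$, $d$ is uniform, $X_1\sim\mu_{k-1}$, and the guides are evaluated at $(z,x)=(X_1^d,X_t)$. We use the scale-free risk
$$\varepsilon_k=\frac{\widehat c_k}{\mu_{k-1}(w_k)}\,\Delta\mathcal L_k ,$$
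which equals $\Delta\mathcal L_k$ for the population normalizer.

Let $\widehat\mu_k$ be the time-$T$ law of the chain driven by $\widehat p_k$. The sampling and simulation errors are
$$e_k=\operatorname{TV}(\mu_k,\pi_k),\qquad \sigma_k=\operatorname{TV}(\mu_k,\widehat\mu_k).$$
The frozen-posterior mismatch of Qian et al. is
$$\delta_k=\int_0^Ta_t\,\mathbb E_{x\sim\mathsf N_t\widetilde\pi_k}\sum_{d}s_k(t,d,x)\,dt,\qquad s_k=\frac{\max_zh_k(z)\,\operatorname{TV}(p^{\mu_{k-1}},\widehat p_{k-1})}{\max\{p^{\mu_{k-1}}(h_k),\widehat p_{k-1}(h_k)\}} .$$
Their remainder $r^{\rm pr}_{k,T}$ is at least $r_k:=2\delta_k+\sigma_k+\operatorname{TV}(\mathsf N_T\widetilde\pi_k,\widetilde\pi_k)$.

Suppose that stage $j$ has rESS at least $\eta_j$. Iterating their Theorem 1 gives
$$e_K\le\sum_{j=1}^KM_j\Big(\mathsf K_{j,T}\sqrt{\Delta\mathcal L_j/\eta_j}+r^{\rm pr}_{j,T}\Big),\qquad \mathsf K_{j,T}=D\Big(2\mathcal C_{j,T}\int_0^T\frac{a_t^2}{\tau(t)}dt\Big)^{1/2}, \tag{3.3}$$
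where $\mathcal C_{j,T}$ is a coverage ratio. Keeping their multipliers $\Lambda_k$ does not change the leading behavior, because $\prod_{k>j}\Lambda_k\to M_j$ as the sources approach the ideal path.

## 4 Learning Error and Look-Ahead Stability

This section keeps the remainder, so that the result can be compared directly with (3.3). Define
$$\chi_k=\sup_{t\le T,\,d,x,z}\frac{p^{\rm ref}(z)}{p^{\mu_{k-1}}(z)},\qquad F_k=D\,\Theta\,\chi_k\,\varepsilon_k .$$
The ratio $\mathcal C_{k,T}$ has an extra factor $\widehat c_k/\widehat p_{k-1}(h_k)$ inside the supremum. The two ratios are finite together, although neither dominates in general. An ideal source has $\chi_k\le e^B$.

**One stage.** The local error splits into a first-order part, which is square integrable relative to the stage target, and a second-order part.

**Proposition 1 (One-stage decomposition).** *There are functions $\xi,\zeta\ge0$ on $\mathcal X$ such that*
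$$|\mu_k-\widetilde\pi_k|\le\sqrt{\widetilde\pi_k}\,\xi+\zeta,\qquad \sum_x\xi^2\le32F_k,\qquad \sum_x\zeta\le154F_k+8r_k .$$
*In particular, $\operatorname{TV}(\mu_k,\widetilde\pi_k)\le\sqrt{8F_k}+77F_k+4r_k$.*

No rESS appears because the factor $h_k$ in (3.2) already performs the change of measure. For $\tau=a_t/L$, the prefactor $DL/\sqrt{\eta_k}$ in (3.3) becomes $\sqrt{DL}$.

**Propagation.** We evaluate the current density ratio at every later temperature. Put
$$c_k=\prod_{i\le k}\frac{\mu_{i-1}(w_i)}{\pi_{i-1}(w_i)},\qquad f_k=\frac{c_k\mu_k}{\pi_k},\qquad U_k=\min\Big\{1,\max_{k\le m\le K}\pi_m(|f_k-1|)\Big\}.$$

**Theorem 1 (Look-ahead recursion).** *Every run satisfies $U_0=0$, $e_k\le U_k$, and*
$$U_k\le U_{k-1}+8\sqrt{F_k(V_k+M_kU_{k-1})}+M_k(308F_k+16r_k). \tag{4.1}$$
*Consequently,*
$$e_K\le16\sum_{j=1}^K\sqrt{V_jF_j}+680\Big(\sum_{j=1}^K\sqrt{M_jF_j}\Big)^2+32\sum_{j=1}^KM_jr_j . \tag{4.2}$$

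The first-order amplification is thus the inverse square root of the rESS of the *remaining* tilt.

For example, take $E(x)=-B\sum_dx^d$ on $\{0,1\}^D$ with uniform $\nu$, and let $m=\tanh(B/2)$. As $\alpha_j\downarrow0$, the coefficient $M_j$ in (3.3) tends to $(1+m)^D$. The coefficient $\sqrt{V_j}$ in (4.2) tends to $(1+m^2)^{D/2}$.

## 5 Terminal Stability without Posterior Remainders

The quantities $\delta_k$ and $\chi_k$ depend on what the earlier stages learned. The next theorem contains neither. Put
$$\bar\varepsilon_j=\frac{\Theta}{L}\varepsilon_j,\qquad C=\frac{800DL}{b^2},\qquad C_j=C^{K-j+1}.$$

**Theorem 2 (End-to-end stability).** *Every run satisfies*
$$e_K\le2\sum_{j=1}^KC_j\Big(\sqrt{V_j\bar\varepsilon_j}+M_j\sigma_j+e^{-L}\Big)+3\Big(\sum_{j=1}^KC_j\sqrt{M_j\bar\varepsilon_j}\Big)^2 . \tag{5.1}$$
*If $|G_j/G_j^\star-1|\le\varphi_j$ at all categories and all contexts with $t\le T$, then also*
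$$e_K\le\sum_{j=1}^KC_j\big(\varphi_j+M_j\sigma_j+e^{-L}\big). \tag{5.2}$$

The simulation error can be made zero. Give each coordinate a Poisson clock of rate $a_t$ on $[0,T]$, and resample it from $\widehat p_k$ whenever its clock rings. This produces $\widehat\mu_k$ exactly, with $DL$ guide evaluations on average. Note also that the truncation term $e^{-L}$ is no longer multiplied by $M_j$.

The proof tracks the errors of $\mu_k$ and $\widehat p_k$ together. It uses a norm built from the power of the optimal test between $\pi_k$ and $\pi$. All optimal tests along the path are energy thresholds, and this makes tilting nonexpansive. Conditional expectation is nonexpansive in the same norm, which lets errors pass between laws and posteriors.

## 6 Sharpness

**Theorem 3 (Lower bounds).**

*(a) Fix any energy, path, stage $j$ and $\varepsilon>0$. There is a run with $\varepsilon_j\le\varepsilon$ and $\varepsilon_k=0$ for $k\ne j$ such that*
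$$e_K\ge\frac{b^2}4\min\big\{1,\sqrt{V_j\varepsilon}+M_j\varepsilon\big\}.$$
*In this run each $\mu_k$ is the time-$1$ law of the chain driven by $\widehat p_k$. Moreover $\chi_j\le e^B$, and $\delta_k=0$ and $\sigma_k\le De^{-L}$ for all $k$.*

*(b) Let $\nu$ be uniform on $\{0,1\}$, $E\equiv0$, $1\le K\le D/8$, $L\ge40K\log D$, and $\tau=a_t/L$ on $[0,T]$. There is a run with $\sigma_k=0$ and $\varepsilon_k\le(2K/D)^K$ for all $k$, but with $e_K\ge\frac12$.*

Part (a) shows that the two fitting terms in (4.2) are optimal for a single inexact stage, up to a factor $O(D\Theta/b^3)$. The terminal law in its proof does not depend on the endpoints after stage $j$, so choosing them adaptively does not help.

In part (b), $V_j=M_j=1$ and every rESS equals one. If (5.1) held there with some $C'\ge1$ in place of $C$, it would force $KC'^K(2K/D)^{K/2}\ge\frac1{10}$, and hence $C'\ge\frac1{10}\sqrt{D/(2K)}$. For $K\le\sqrt D$ and polynomial $L$, the factor $e^{\Theta(K\log D)}$ therefore has the right form.

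**Corollary 1 (Exponent of the required accuracy).** *Let $D\to\infty$ with $b\ge b_0>0$, $K=o(D/\log D)$, $L=D^2$, and $\tau=a_t/L$ on $[0,T]$. Fix a tolerance $\epsilon\in(0,b_0^2/4)$. Let $\varepsilon^\star$ be the supremum of all $\varepsilon$ such that every run with $\max_k\varepsilon_k\le\varepsilon$ and $\max_k\sigma_k\le De^{-L}$ has $e_K\le\epsilon$. Then*
$$\log(1/\varepsilon^\star)=D_\infty(\pi\Vert\pi_1)+O(K\log D).$$

By comparison, the term $M_1\sqrt{\Delta\mathcal L_1}$ in (3.3) calls for the exponent $2D_\infty(\pi\Vert\pi_1)$. The ideal rESS path satisfies the condition on $K$, by the following variant of the cooling-schedule bound of Štefankovič et al. (2009).

**Proposition 2 (Stage count).** *Let $\eta\in(0,1)$. If each increment is the largest one, up to $1-\alpha_{k-1}$, with rESS at least $\eta$ under $\pi_{k-1}$, then $K\le1+6\sqrt{BD/\log(1/\eta)}$.*

On this path, with $b$ and $\eta$ fixed, the correction in Corollary 1 is $O(\sqrt D\log D)$. Under exact simulation, (5.2) shows that *uniform* guide accuracy $e^{-O(\sqrt D\log D)}$ suffices, however large $M_1$ is.

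## 7 Conclusion

Fitting errors in IEDG are amplified at first order by the Rényi-2 divergence of the remaining path, and only at second order by its Rényi-$\infty$ divergence. The frozen-posterior mismatch and the loss of coverage can both be controlled by the excess risks, at a geometric cost that cannot be removed in general.

Like Qian et al. (2026), we take population risks and simulation errors as inputs. We do not bound the buffer size needed to reach a given risk, where stage-local rESS may still matter. The optimal power of $D$ in $C$ remains open. So does the question of whether the geometric factor is needed in (5.2) or on adaptively chosen paths.

## Appendix A: Complete Proofs

Section A.1 collects elementary facts. Sections A.2–A.3 prove the results of Section 4, Sections A.4–A.5 prove Theorem 2, and Sections A.6–A.7 prove the results of Section 6.

### A.1 Elementary bounds and the ideal path

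For $x,y,c\ge0$ and $\xi=|\sqrt x-\sqrt y|$,
$$|x-c|\le2\sqrt c\,\xi+2\xi^2+2|y-c| . \tag{A.1}$$
This follows from $|x-y|\le2\sqrt y\,\xi+\xi^2$, from $\sqrt y\le\sqrt c+\sqrt{|y-c|}$, and from $2\sqrt{|y-c|}\,\xi\le|y-c|+\xi^2$.

Write $\Phi(\alpha)=\log\pi_{\rm ref}(e^{-\alpha E})$, which is convex, and fix a minimizer $x_\star$ of $E$.

**Lemma 1 (Regularity of the ideal path).** *Let $\bar\pi_t=\mathsf N_t\pi_k$, and let $Q_t$ be the generator of the chain driven by $p^{\pi_k}$.*

*(a) For $m\ge k$, the ratio $W=\pi_m/\pi_k$ satisfies $W\le M_k$ and $\pi_m(W)\le V_k$. Also $M_{k-1}=M_k\max(\pi_k/\pi_{k-1})$.*

*(b) The leave-one-out posterior $\lambda(z)=\mathbb P_{\pi_k}(X_1^d=z\mid X_t^{-d})$ is at least $b$, and $e^{-B}\le p^{\pi_k}/p^{\rm ref}\le e^B$.*

*(c) $\sum_{x'\ne x}Q_t(x,x')\le Da_t$ and $\sum_{x'\ne x}\bar\pi_t(x')Q_t(x',x)\le(Da_t/b)\,\bar\pi_t(x)$.*

*(d) If $\gamma:=2De^{-L}/b\le1$, then $|\bar\pi_T/\pi_k-1|\le\gamma$.*

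*Proof.* (a) Each ratio $\pi_m/\pi_k$ with $m\ge k$ is maximal at $x_\star$, where it is at least one. This gives the first and last claims. Next,
$$\log\pi_m(W)=\Phi(2\alpha_m-\alpha_k)-2\Phi(\alpha_m)+\Phi(\alpha_k),$$
which is nondecreasing in $\alpha_m\ge\alpha_k$ by convexity.

(b) The law $\lambda$ is a mixture of single-site conditionals of $\pi_k$. Hence $\lambda(z)/\nu(z)\ge e^{-B}\lambda(z')/\nu(z')$ for all $z,z'$, and so $\lambda\ge b$. By Bayes' rule,
$$\frac{p^{\pi_k}(z)}{p^{\rm ref}(z)}=\frac{\lambda(z)/\nu(z)}{1-\kappa_t+\kappa_t\lambda(x^d)/\nu(x^d)} .$$
The denominator is an average of the values of $\lambda/\nu$, which gives both bounds.

(c) The first bound is immediate. The flux into $x$ through coordinate $d$ is at most $\mathbb P(X_t^{-d}=x^{-d})\,a_t(1-\kappa_t)\lambda(x^d)$. On the other hand, $\bar\pi_t(x)\ge\mathbb P(X_t^{-d}=x^{-d})(1-\kappa_t)\nu(x^d)$.

(d) The noising kernel is reversible for $\pi_{\rm ref}$. Thus $\bar\pi_T(x)/\pi_k(x)=\mathbb E[e^{-\alpha_k(E(X_T)-E(x))}\mid X_1=x]$. This lies between $\kappa_T^D\ge1-\gamma$ and $(\kappa_T+e^{B-L})^D\le e^{\gamma/2}\le1+\gamma$. ∎

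### A.2 One-stage decomposition

*Proof of Proposition 1.* Write $q_t=\mathsf N_t\widetilde\pi_k$. In a fixed context, abbreviate
$$p=p^{\mu_{k-1}},\quad \widehat p=\widehat p_{k-1},\quad h=h_k,\quad s=s_k,\quad u=G_k/G_k^\star .$$
The exact stage posterior is $q=\mathcal T_hp$. The posterior induced by $G_k^\star$ is $\bar q=\mathcal T_h\widehat p$, and the learned posterior is $\widehat q=\mathcal T_u\bar q$.

**From risk to posterior error.** As in Qian et al. (2026),
$$\operatorname{KL}(\bar q\Vert\widehat q)=\log\bar q(u)-\bar q(\log u)\le\bar q(\phi(u)).$$
The conditional excess risk $\sum_zp\,G_k^\star\phi(u)$ is therefore at least $\widehat p(h)\operatorname{KL}(\bar q\Vert\widehat q)/(\chi_k\widehat c_k)$. Put $\Delta=\operatorname{KL}(\bar q\Vert\widehat q)\,\widehat p(h)/p(h)$. The second identity in (3.1) and the bound $a_t\le\Theta\tau(t)$ give
$$\int_0^Ta_t\,\mathbb E_{q_t}\sum_d\Delta\,dt\le F_k . \tag{A.2}$$

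Lemma 2 of Qian et al. states that
$$\operatorname{TV}(\mathcal T_hp,\mathcal T_h\widehat p)\le\frac{\max h}{\max\{p(h),\widehat p(h)\}}\operatorname{TV}(p,\widehat p),$$
that is, $\operatorname{TV}(q,\bar q)\le s$. We also have $|p(h)-\widehat p(h)|\le\max h\cdot\operatorname{TV}(p,\widehat p)$.

If $s\le\frac12$, it follows that $\widehat p(h)\ge p(h)/2$, so $\sum_z(\sqrt{\widehat q}-\sqrt{\bar q})^2\le\operatorname{KL}(\bar q\Vert\widehat q)\le2\Delta$. Then (A.1) with $(x,y,c)=(\widehat q,\bar q,q)$ yields $\xi_0,\zeta_0\ge0$ with
$$|\widehat q-q|\le\sqrt q\,\xi_0+\zeta_0,\qquad \sum_z\xi_0^2\le8\Delta,\qquad \sum_z\zeta_0\le4\Delta+4s .$$
If $s>\frac12$, the same bounds hold with $\xi_0=0$ and $\zeta_0=|\widehat q-q|$.

Let $\theta$ have the sign of $\widehat q-q$, with $q|\theta|=\min\{|\widehat q-q|,\sqrt q\,\xi_0,q\}$. Since $\sqrt q\,\xi_0-q\le\xi_0^2/4$,
$$|\theta|\le1,\qquad \sum_zq\theta^2\le8\Delta,\qquad \sum_z|\widehat q-q(1+\theta)|\le6\Delta+4s . \tag{A.3}$$

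**From posteriors to paths.** Let $Y$ be the chain driven by $q$, with path law $P$ and compensated jump counts $\widetilde N^{d,z}$. Let $J$ solve $dJ_t=J_{t-}\sum_{d,z}\theta\,d\widetilde N_t^{d,z}$ with $J_0=1$, where $\theta$ is evaluated at $Y_{t-}$. Stop it at $\varsigma=\inf\{t:J_t\ge2\}$.

We have $0\le J\le4$, so $J$ is a martingale. By Girsanov's theorem for point processes (Brémaud, 1981, Chapter VI), the jump intensities under $P'=J_TP$ are $a_tq(1+\theta)$ up to $\varsigma$. Since $J_{t-}\le2$ up to $\varsigma$, the martingale isometry, (A.2) and (A.3) give
$$\mathbb E_P(J_T-1)^2\le32F_k .$$
As $y\le2(y-1)^2$ for $y\ge2$, we get $P'(\varsigma\le T)\le64F_k$.

Couple the $P'$-process with the learned chain, so that they make each jump together at the smaller of their two rates. Before $\varsigma$, they separate at a rate equal to the sum of the absolute rate differences. The density $J_t$ is at most $2$ there. The law $q'$ of $Y_T$ under $P'$ therefore satisfies
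$$\operatorname{TV}(q',\widehat\mu_k)\le64F_k+2(6F_k+4\delta_k)=76F_k+8\delta_k .$$

Set $\xi=|q'-q_T|/\sqrt{q_T}$. Because $q'/q_T=\mathbb E_P[J_T\mid Y_T]$, we have $\sum\xi^2\le32F_k$. Moreover,
$$\sqrt{q_T}\,\xi\le\sqrt{\widetilde\pi_k}\,\xi+4(q_T-\widetilde\pi_k)_++\xi^2/16 .$$
The decomposition thus holds with
$$\zeta=|\mu_k-\widehat\mu_k|+|\widehat\mu_k-q'|+|q_T-\widetilde\pi_k|+4(q_T-\widetilde\pi_k)_++\xi^2/16 .$$
Its sum is at most $2\sigma_k+154F_k+16\delta_k+6\operatorname{TV}(q_T,\widetilde\pi_k)\le154F_k+8r_k$. The total-variation bound follows by Cauchy–Schwarz. ∎

### A.3 Look-ahead propagation

*Proof of Theorem 1.* Since $|c_k-1|\le\sum|c_k\mu_k-\pi_k|$, the triangle inequality gives $2e_k\le2\pi_k(|f_k-1|)$. Hence $e_k\le U_k$.

The recursion is trivial if $U_{k-1}=1$, so assume $U_{k-1}<1$. The definitions give $c_k\widetilde\pi_k=f_{k-1}\pi_k$, so $c_k=\pi_k(f_{k-1})\le2$. Fix $m\ge k$ and put $W=\pi_m/\pi_k$. Proposition 1 and Cauchy–Schwarz give
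$$\pi_m(|f_k-f_{k-1}|)=c_k\sum W|\mu_k-\widetilde\pi_k|\le\sqrt{32c_kF_k\,\pi_m(Wf_{k-1})}+c_kM_k(154F_k+8r_k).$$
By Lemma 1(a), $\pi_m(Wf_{k-1})\le V_k+M_kU_{k-1}$. This proves (4.1).

Let $U=\max_kU_k$. Summing (4.1) gives $U\le S+X\sqrt U$, where
$$S=\sum_j\big(8\sqrt{V_jF_j}+308M_jF_j+16M_jr_j\big),\qquad X=8\sum_j\sqrt{M_jF_j}.$$
Hence $U\le2S+X^2$, which implies (4.2). ∎

### A.4 A norm that tilting does not expand

Let $\mathbb P_k$ be the following law of $(X_1,t,d,X_t)$. Draw independently $X_1\sim\pi_k$, a time $t$ with density $a_t/L$ on $[0,T]$, and a uniform coordinate $d$. Then noise $X_1$ to obtain $X_t$. Define
$$\mathcal F=\sigma(t,d,X_t),\qquad \mathcal G=\sigma(t,d,X_t,X_1^d).$$

Let $\Gamma_k$ be the piecewise linear function through $(0,0)$ and the points $(\pi_k(E\le c),\pi(E\le c))$, $c\in\mathbb R$. Its slopes are the values of $\pi/\pi_k$ in decreasing order. It is therefore increasing and concave, with $m\le\Gamma_k(m)\le1$ and $\int_0^1(\Gamma_k')^2=V_k$.

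Fix $\beta\in(0,1]$. For an integrable random variable $g$, define
$$\Vert g\Vert_{\Gamma_k}=\int_0^\infty\Gamma_k\big(\mathbb P_k(|g|>s)\big)\,ds,$$
$$[g]_k=\inf_{g=g_0+g_1}\Big\{\max\big(\beta\Vert g_0\Vert_\infty,\Vert g_0\Vert_{\Gamma_k}\big)+M_k\Vert g_1\Vert_1\Big\}.$$
All $L^p$ norms at index $k$ refer to $\mathbb P_k$.

**Lemma 2 (Properties of the norm).** *The functional $[\cdot]_k$ is a norm and is monotone in $|g|$. Moreover:*

*(a) Let $\mathcal R$ be a positive linear map with $\mathcal R1\le c$ and $\mathbb E_k\mathcal Rg\le c\,\mathbb E_kg$ for $g\ge0$. Then $\mathcal R$ has norm at most $c$ for $\Vert\cdot\Vert_{\Gamma_k}$ and for $[\cdot]_k$. In particular, conditional expectations under $\mathbb P_k$ are contractions.*

*(b) $\Vert g\Vert_1\le[g]_k\le\min\big\{\Vert g\Vert_\infty,\ M_k\Vert g\Vert_1,\ (\sqrt{V_k}+\sqrt{\beta M_k})\Vert g\Vert_2\big\}$.*

*(c) If $[g]_k<\beta/4$, then $M_k\mathbb P_k(|g|>\frac12)\le4[g]_k$.*

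*(d) $[g]_k\le[g]_{k-1}$.*

*Proof.* By concavity, $\Gamma_k(m)=\sum_i\omega_i\min(m,m_i)$ for some $\omega_i\ge0$ and $m_i\in(0,1]$. Hence
$$\Vert g\Vert_{\Gamma_k}=\sum_i\omega_i\inf_{s\ge0}\big\{m_is+\mathbb E_k(|g|-s)_+\big\}. \tag{A.4}$$
Each infimum is homogeneous, subadditive and monotone in $|g|$. These properties pass to $[\cdot]_k$, and definiteness follows from (b).

(a) We have $(|\mathcal Rg|-cs)_+\le\mathcal R\big((|g|-s)_+\big)$, so (A.4) gives the claim for $\Vert\cdot\Vert_{\Gamma_k}$. The map also has norm at most $c$ on $L^1$ and on $L^\infty$, which gives the claim for $[\cdot]_k$.

(b) The lower bound uses $\Gamma_k(m)\ge m$ and $M_k\ge1$. The first two upper bounds take $g_1=0$ and $g_0=0$. For the third, let $g^*$ be the decreasing rearrangement of $|g|$. Then
$$\Vert g\Vert_{\Gamma_k}=\int_0^1g^*\Gamma_k'\le\sqrt{V_k}\,\Vert g\Vert_2 .$$
Take $g_0$ to be $g$ clipped to $[-s,s]$, and use $(|g|-s)_+\le g^2/(4s)$. This gives $[g]_k\le\beta s+\sqrt{V_k}\Vert g\Vert_2+M_k\Vert g\Vert_2^2/(4s)$. Now minimize over $s$.

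(c) A nearly optimal decomposition has $|g_0|\le\frac14$, so $|g_1|>\frac14$ on the event. Apply Markov's inequality.

(d) The supremum norm does not depend on $k$, and $M_k\mathbb E_k|g|\le M_{k-1}\mathbb E_{k-1}|g|$ by Lemma 1(a). It remains to compare the $\Gamma$-norms.

Given an event $A$, choose a test $\psi$ on $\mathcal X$ with $\pi_{k-1}(\psi)=\mathbb P_{k-1}(A)$ that equals one below some energy level, is constant on that level, and vanishes above it. By construction of the curves, $\Gamma_i(\pi_i(\psi))=\pi(\psi)$ for every $i$. The density $d\mathbb P_k/d\mathbb P_{k-1}$ is a decreasing function of $E(X_1)$, so the Neyman–Pearson lemma gives $\mathbb P_k(A)\le\pi_k(\psi)$. Therefore
$$\Gamma_k(\mathbb P_k(A))\le\pi(\psi)=\Gamma_{k-1}(\mathbb P_{k-1}(A)).$$
Apply this to $A=\{|g|>s\}$ and integrate over $s$. ∎

### A.5 Joint propagation of laws and posteriors

Define
$$\ell_k=\frac{\mu_k}{\pi_k}(X_1),\qquad y_k=\frac{\widehat p_k}{p^{\pi_k}}(X_1^d),\qquad n_k=\max\{[\ell_k-1]_k,[y_k-1]_k\},$$
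with posteriors evaluated in the context $(t,d,X_t)$. Then $n_0=0$ and $\mathbb E_k[y_k\mid\mathcal F]=1$.

**Lemma 3 (One closed step).** *Let $\varphi_k$ be either $(\sqrt{V_k}+\sqrt{\beta M_k})\sqrt{\bar\varepsilon_k}+M_k\bar\varepsilon_k$ or a uniform bound on $|G_k/G_k^\star-1|$ for $t\le T$. If*
$$R:=C\big(n_{k-1}+\varphi_k+M_k\sigma_k+e^{-L}\big)\le\beta,$$
*then $n_k\le R$.*

*Proof.* Write $n=n_{k-1}$. The hypothesis gives $n<\beta/4$.

**The regression target.** Put $\ell^-=\mathbb E_{k-1}[\ell_{k-1}\mid\mathcal G]$ and $\ell^+=\mathbb E_k[\ell_{k-1}\mid\mathcal G]$. By Lemma 2(a,d), each of $\ell^--1$, $\ell^+-1$ and $y_{k-1}-1$ has $[\cdot]_k$-norm at most $n$.

Let $h^\circ=\mathbb E_{k-1}[w_k\mid\mathcal G]$. The ideal guide is $G^\circ=p^{\pi_{k-1}}h^\circ/(p^{\rm ref}\widehat c_k)$. Set $v=G_k/G^\circ$ and $v^\star=G_k^\star/G^\circ$. Bayes' rule gives $h_k=h^\circ\ell^+/\ell^-$, and (3.1) gives $\mathcal T_{G^\circ}p^{\rm ref}=p^{\pi_k}$. Thus
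$$v^\star=y_{k-1}\frac{\ell^+}{\ell^-},\qquad y_k=\frac{v}{\mathbb E_k[v\mid\mathcal F]} .$$

Given $(t,d,X_1^d)$, the symbol $X_t^d$ is independent of all other coordinates. Hence $\ell^\pm$ depend only on $(t,d,X_t^{-d},X_1^d)$. Let $H$ be the event that substituting *some* category for $X_1^d$ makes $|\ell^--1|$ or $|\ell^+-1|$ exceed $\frac12$. This event depends only on $(t,d,X_t^{-d})$, so $H\in\mathcal F$. Given these variables, every category has probability at least $b$ by Lemma 1(b). Lemma 2(c) then yields
$$M_k\mathbb P_k(H)\le8n/b . \tag{A.5}$$
Outside $H$ we have $|v^\star-1|\le3|y_{k-1}-1|+2|\ell^+-1|+2|\ell^--1|$. Therefore
$$[(v^\star-1)\mathbf 1_{H^c}]_k\le7n . \tag{A.6}$$

**The fitted guide.** Let $g=(v-1)\mathbf 1_{H^c}$. We claim that
$$[g]_k\le14n+8\varphi_k/b . \tag{A.7}$$
In the uniform case $\varphi_k\le1$, so $|v-1|\le\varphi_k+2|v^\star-1|$, and (A.6) suffices.

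In the other case, put $\xi=|\sqrt v-\sqrt{v^\star}|\,\mathbf 1_{H^c}$. We use $\phi(u)\ge(\sqrt u-1)^2$ and $\tau\ge a_t/\Theta$ in (3.2), followed by Lemma 1(b) and $\ell^-\ge\frac12$ on $H^c$:
$$\Delta\mathcal L_k\ge\frac L\Theta\,\mathbb E_{k-1}[\ell^-G^\circ\xi^2]\ge\frac{Lb}{2\Theta\widehat c_k}\,\mathbb E_{k-1}[h^\circ\xi^2]=\frac{Lb\,\pi_{k-1}(w_k)}{2\Theta\widehat c_k}\,\mathbb E_k\xi^2 .$$
Since $\mu_{k-1}(w_k)/\pi_{k-1}(w_k)=\mathbb E_k\ell_{k-1}\le1+n\le2$, we obtain $\mathbb E_k\xi^2\le4\bar\varepsilon_k/b$. By (A.1) with $c=1$,
$$|g|\le2\xi+2\xi^2+2|v^\star-1|\mathbf 1_{H^c}.$$
Apply the $L^2$ bound of Lemma 2(b) to $\xi$, the $L^1$ bound to $\xi^2$, and (A.6) to the last term. This proves (A.7). Together with $R\le\beta$, it implies $[g]_k<\beta/4$.

**Normalization.** Put $\bar g=\mathbb E_k[|g|\mid\mathcal F]$ and $H'=H\cup\{\bar g>\frac12\}\in\mathcal F$. Outside $H'$ we have $|y_k-1|\le2(|g|+\bar g)$. On $H'$ we use $\mathbb E_k[|y_k-1|\mid\mathcal F]\le2$. By Lemma 2 and (A.5),
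$$[y_k-1]_k\le4[g]_k+2M_k\mathbb P_k(H')\le12[g]_k+\frac{16n}b\le m:=\frac{100}b(n+\varphi_k).$$
The last step uses $b\le\frac12$. With $\Xi=2DL/b$, we have $4\Xi m=C(n+\varphi_k)\le\beta$. In particular $[y_k-1]_k\le R$.

**Sampling.** Take a nearly optimal decomposition $y_k-1=\theta+\theta'$. Conditioning on $\mathcal G$ does not increase its cost, so we may take both parts to be functions of $(t,d,x,z)$. Since $m/\beta\le1/(4\Xi)$, we may also assume $\Vert\theta\Vert_\infty\le1/(2\Xi)$. For $z\ne x^d$, we view such functions as functions of a jump $(x,x')$ at time $t$.

Use $Q_t$ and $\bar\pi_t$ from Lemma 1, and let $Y$ be the chain with generator $Q_t$. The learned chain has jump rates $Q_t(1+\theta+\theta')$. Let $\rho_t$ be the law of the chain with jump rates $Q_t(1+\theta)$, started from $\pi_{\rm ref}$, and put $f_t=\rho_t/\bar\pi_t$. Define
$$(\mathcal R_t\psi)(x)=\sum_{x'\ne x}\Big[\frac{\bar\pi_t(x')}{\bar\pi_t(x)}Q_t(x',x)\psi_t(x',x)+Q_t(x,x')\psi_t(x,x')\Big].$$
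Duhamel's formula, with the transition kernels of $Y$, gives
$$|f_s(x)-1|\le\int_0^s\Vert f_t\Vert_\infty\,\mathbb E\big[(\mathcal R_t|\theta|)(Y_t)\mid Y_s=x\big]\,dt .$$
By Lemma 1(c), $\mathcal R_t1\le2Da_t/b$, whose integral over $[0,T]$ is $\Xi$. Grönwall's inequality gives $\Vert f_t\Vert_\infty\le e^{1/2}<2$. Hence
$$\frac{|\rho_T-\bar\pi_T|}{\pi_k}\le2\mathcal R|\theta|,\qquad (\mathcal R\psi)(x):=\frac{\bar\pi_T(x)}{\pi_k(x)}\int_0^T\mathbb E\big[(\mathcal R_t\psi)(Y_t)\mid Y_T=x\big]\,dt .$$

The hypothesis implies $\gamma\le Ce^{-L}\le1$, so Lemma 1(d) applies and $\mathcal R1\le2\Xi$. For $\psi\ge0$,
$$\pi_k(\mathcal R\psi)=2\int_0^T\sum_{x\ne x'}\bar\pi_t(x)Q_t(x,x')\psi_t(x,x')\,dt\le2DL\,\mathbb E_k\psi .$$
Regard functions on $\mathcal X$ as functions of $X_1$. Lemma 2(a), applied to $\mathcal R\circ\mathbb E_k[\,\cdot\mid\mathcal G]$, gives
$$[(\rho_T-\bar\pi_T)/\pi_k]_k\le4\Xi\max\big(\beta\Vert\theta\Vert_\infty,\Vert\theta\Vert_{\Gamma_k}\big).$$
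A second use of Duhamel's formula, now with the learned kernels and $\rho_t\le2\bar\pi_t$, gives
$$\sum_x|\widehat\mu_k-\rho_T|\le2\int_0^T\sum_{x\ne x'}\rho_t(x)Q_t(x,x')|\theta'_t(x,x')|\,dt\le4DL\Vert\theta'\Vert_1 .$$

Finally, split $\mu_k-\pi_k$ at $\widehat\mu_k$, $\rho_T$ and $\bar\pi_T$. Apply Lemma 2(b), and let the cost of the decomposition tend to its infimum. This yields
$$[\ell_k-1]_k\le2M_k\sigma_k+4\Xi m+\gamma\le R .\qquad∎$$

*Proof of Theorem 2.* Put
$$S=\sum_jC_j\big(\sqrt{V_j\bar\varepsilon_j}+M_j\bar\varepsilon_j+M_j\sigma_j+e^{-L}\big),\qquad X=\sum_jC_j\sqrt{M_j\bar\varepsilon_j},$$
and choose $\beta=2S+X^2>0$. Since $\sum_jC_jM_j\bar\varepsilon_j\le X^2$, the right side of (5.1) is at least $\beta$. We may therefore assume $\beta\le1$.

With the first choice of $\varphi_j$ in Lemma 3, every $k\le K$ satisfies
$$\sum_{j\le k}C^{k-j+1}\big(\varphi_j+M_j\sigma_j+e^{-L}\big)\le S+X\sqrt\beta\le\beta .$$
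By induction, Lemma 3 applies at each stage and bounds $n_k$ by the left side. Thus $e_K\le\Vert\ell_K-1\Vert_1\le n_K\le\beta$.

For (5.2), we may assume that its right side is at most one. Repeat the induction with $\beta=1$ and the uniform choice of $\varphi_j$. ∎

### A.6 Lower bounds

*Proof of Theorem 3(a).* Let $f\ge1$ be a function on $\mathcal X$. Take $G_k=G_k^\star$ for $k\ne j$, and
$$G_j=G_j^\star u,\qquad u(z)=\mathbb E_{\pi_j}[f(X_1)\mid X_1^d=z,X_t=x].$$
Run every chain to time $1$. By (3.1) and induction, $\widehat p_k=p^{\mu_k}$ for all $k$, with $\mu_k=\pi_k$ for $k<j$ and $\mu_k=\mathcal T_f\pi_k$ for $k\ge j$. Hence $\delta_k=0$ and $\sigma_k=\operatorname{TV}(\mu_k,\mathsf N_T\mu_k)\le De^{-L}$. Lemma 1(b) gives $\chi_j\le e^B$ and, with Jensen's inequality,
$$\varepsilon_j=\mathbb E_{\pi_j}\Big[\frac{p^{\pi_{j-1}}}{p^{\rm ref}}\,\phi(u)\Big]\le\frac{\pi_j(\phi(f))}b .$$

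Suppose that $f=1$ outside a set $A$ with $\pi(A^c)\ge b$, and put $y=\pi(f)-1$. Then
$$e_K\ge\pi(A^c)-\mathcal T_f\pi(A^c)\ge\frac{by}{1+y}\ge\frac b2\min\{1,y\}.$$
Each value of the first coordinate has $\pi$-probability at least $b$. Both of the following choices therefore satisfy $\pi(A^c)\ge b$.

First, take $A=\{x_\star\}$ and $f=1+b\varepsilon\,\mathbf 1_A/\pi_j(x_\star)$. Since $\phi(f)\le f-1$, we have $\varepsilon_j\le\varepsilon$. Here $y=bM_j\varepsilon$.

Second, put $W=\pi/\pi_j$, so that $\pi(W)=V_j$. Fix a category $z$. Let $A$ be $\{x^1=z\}$ or its complement, chosen so that $\pi(W\mathbf 1_A)\ge V_j/2$. Take $f=1+\sqrt{2b\varepsilon/V_j}\,W\mathbf 1_A$. Since $\phi(f)\le(f-1)^2/2$, again $\varepsilon_j\le\varepsilon$. Here $y\ge\sqrt{bV_j\varepsilon/2}\ge b\sqrt{V_j\varepsilon}$.

The better of the two choices proves the claim. ∎

*Proof of Theorem 3(b).* We build a run in which an almost empty region grows by one Hamming layer per stage. Moves into that region cost almost no risk, because the source rarely supplies their labels.

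**The code.** Let $n$ be the largest integer of the form $2^i-1$ with $n\le D/K$. The Hamming code of length $n$ has density $1/(n+1)$, and every word is within distance one of it (Hamming, 1950). Let $\mathcal H\subset\{0,1\}^D$ consist of the words whose first $K$ blocks of length $n$ are codewords. Its density is at most $\omega:=(2K/D)^K\le\frac14$, and the distance $\varrho(x)$ from $x$ to $\mathcal H$ is at most $K$. For each $x\notin\mathcal H$, fix a coordinate $d(x)$ whose flip lowers $\varrho$.

**The run.** Use the time variable $s=-\log(1-\kappa_t)$. It is uniform on $[0,L]$ under $\tau$, and in this time each flip rate equals the posterior flip probability. The reference flip probability is $e^{-s}/2$.

Take $\widehat c_k=1$ and $\mu_k=\widehat\mu_k$. Since $h_k\equiv1$, we have $G_k^\star=\widehat p_{k-1}/p^{\rm ref}$. Set $G_k=G_k^\star$, except that
$$G_k=2e^s-1\quad\text{when }s\in[L/2,L],\ \ \varrho(x)=k,\ \ d=d(x),\ \ z\ne x^d .$$
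No earlier stage changes these contexts, so $G_k^\star=1$ there and the new flip probability is $\frac12$.

During $[L/2,L]$, the stage-$k$ chain therefore steps toward $\mathcal H$ at rate $\frac12$ whenever $1\le\varrho\le k$. All other flips have their reference rates, and one of them occurs in this window with probability at most $De^{-L/2}$. If none occurs, the chain can end in $\{1\le\varrho\le k\}$ only if a Poisson variable $N$ of mean $L/4$ is less than $K$. This has probability at most $2^K\mathbb E2^{-N}=2^Ke^{-L/8}$. Thus
$$\mu_k(1\le\varrho\le k)\le\iota:=De^{-L/2}+2^Ke^{-L/8}\le2D^{-4K}\le\omega/2 . \tag{A.8}$$
In particular, $e_K\ge\mu_K(\mathcal H)-\pi(\mathcal H)\ge1-\iota-\omega\ge\frac12$.

**The risks.** Let $X_1\sim\mu_{k-1}$, and let $\widetilde X$ be $X_t$ with coordinate $d$ replaced by $X_1^d$. If $x'$ is $x$ with coordinate $d$ flipped, then
$$\mathbb P(X_t=x,\ X_1^d\ne x^d)=\tfrac12e^{-s}\,\mathbb P(\widetilde X=x').$$
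Since $\phi(2e^s-1)\le2e^s$, equation (3.2) gives
$$\varepsilon_k\le\sup_{s\in[L/2,L],\,d}\mathbb P\big(\varrho(\widetilde X)=k-1\big).$$
For $k=1$, the word $\widetilde X$ is uniform, so this is at most $\omega$. For $k\ge2$, we have $\mathbb P(\widetilde X\ne X_1)\le De^{-L/2}$, so (A.8) bounds it by $2\iota\le\omega$. ∎

### A.7 Required accuracy and stage count

*Proof of Corollary 1.* Theorem 3(a) with $j=1$ and $\varepsilon=1/M_1$ gives an admissible run with $e_K\ge b_0^2/4>\epsilon$. Hence $\varepsilon^\star\le1/M_1$.

Conversely, $\bar\varepsilon_j=\varepsilon_j$ and $V_j\le M_j\le M_1\le b_0^{-D}$. With $x=KC^K\sqrt{M_1\varepsilon}$, Theorem 2 gives
$$e_K\le2x+3x^2+2KC^K(Db_0^{-D}+1)e^{-D^2}.$$
The last term tends to zero because $\log C=O(\log D)$. For large $D$, taking $x=\epsilon/10$ shows that $\varepsilon^\star\ge\big(\epsilon/(10KC^K)\big)^2/M_1$. ∎

*Proof of Proposition 2.* If $B=0$, then $K=1$. Otherwise put $R=BD/\log(1/\eta)$. Every step of size $\Delta$ from $\alpha$, except possibly the last, satisfies
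$$\log(1/\eta)=\Phi(\alpha+2\Delta)-2\Phi(\alpha+\Delta)+\Phi(\alpha)\le\Delta\big(\Phi'(\alpha+2\Delta)-\Phi'(\alpha)\big).$$
The total increase of $\Phi'$ is at most $\max E-\min E\le BD$.

Consider the steps with $\Delta\in(h/2,h]$. Their intervals $[\alpha,\alpha+2\Delta]$ cover each point at most four times, and $\Phi'$ increases by at least $\log(1/\eta)/h$ on each. So there are at most $4Rh$ such steps. Summing over $h=h_0,h_0/2,\dots$ gives at most $8Rh_0$ steps of size at most $h_0$. There are at most $1/h_0$ larger steps. Choosing $h_0=(8R)^{-1/2}$ gives $K-1\le2\sqrt{8R}\le6\sqrt R$. ∎
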